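# Computing the Least Median of Squares Estimator in Time $o(n^d)$ for Word-Size Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least median of squares (LMS) estimator of $n$ points in fixed dimension $d$ can be computed in time $O(n^d)$, and this bound has been regarded as optimal. We show that it is not optimal on the word RAM if the coordinates are rational numbers with $O(\log n)$ bits. For every fixed $d\ge2$ and every such input, our algorithm computes the exact estimator in expected time $n^d(\log\log n)^{O(1)}/\log^{d-1}n$. In the same model, the same bound holds for the maximum feasible subsystem and optimal linear classification in $\mathbb R^d$, and for Tukey depth in $\mathbb R^{d+1}$. The main tool is a table-lookup method for arbitrary polynomial inequalities of bounded degree. After preprocessing, it identifies the order type of almost $\log n$ points in almost linear time.

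**Keywords:** Robust statistics, computational geometry, least median of squares estimator, halfspace depth, word RAM.

## 1 Introduction

A least squares fit can be moved arbitrarily far by one bad observation. Rousseeuw [23] therefore proposed to minimize the median of the squared residuals instead of their sum. The resulting estimator tolerates almost 50% outliers, but it is expensive to compute.

Let $\mathcal P=\{P_1,\dots,P_n\}$ with $P_i=(p_{i,1},\dots,p_{i,d})$. The residual of $P_i$ with respect to the hyperplane $L:y=a_1x_1+\dots+a_{d-1}x_{d-1}+a_d$ is
$$p_{i,d}-(a_1p_{i,1}+\dots+a_{d-1}p_{i,d-1}+a_d).$$

**Definition 1.1 (LMS)** *Given $\mathcal P$ and an integer $h$ with $1\le h\le n$, find a hyperplane $L$ that minimizes the $h$-th smallest squared residual.*

A *hyperstrip* is the closed region between a non-vertical hyperplane $L^+$ and a parallel hyperplane $L^-$ on or below it. Its *width* is their vertical distance. LMS asks for the middle hyperplane of a narrowest hyperstrip containing at least $h$ points. We do not assume general position.

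**Definition 1.2 (model)** *A rational number is* short *if its numerator and denominator have $O(\log n)$ bits. We use a RAM with words of $\Theta(\log n)$ bits, integer arithmetic, shifts, bitwise Boolean operations and random bits.*

Constants may depend on $d$ and on the constant in the bit length of the input. Logarithms have base 2, and $n$ is sufficiently large.

Edelsbrunner and Souvaine [14] solve LMS in the plane in time $O(n^2)$. For fixed $d$, Stromberg [24] obtains $O(n^{d+2}\log n)$. Erickson, Har-Peled and Mount [15] improve this to $O(n^d\log n)$, and Bernholt [6] to expected time $O(n^d)$. Erickson et al. also derive a lower bound of $\Omega(n^d)$ from the assumption that affine degeneracy testing needs that much time. For the closely related problem of linear classification, Munteanu, Omlor and Phillips [22] likewise report $O(n^d)$ as the best known bound.

Alman and Vassilevska Williams [1] recently solved 3SUM in truly subquadratic time. This gives no algorithm for LMS, because the known reduction goes from 3SUM to LMS. Indeed, Fischer [16] shows under the $k$-AP hypothesis that several 3SUM-hard problems still have no $O(n^{2-\varepsilon})$ algorithm. One of them is the maximum depth of halfplanes. Another is $k$-GeomBase, which after exchanging the axes asks whether planar LMS with $h=k$ has value zero.

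For short coordinates, we compute LMS in expected time $O(T(n))$, where
$$T(n)=\frac{n^d\,\lambda^{7d+3}}{\log^{d-1}n}\qquad\text{and}\qquad\lambda=\log\log n .$$
To our knowledge, this is the first worst-case bound of $o(n^d)$ for any $d\ge2$. We make no claim about real coordinates of unbounded precision.

The outline is that of the Four Russians method [2]: we cut the problem into pieces of about $\log n$ hyperplanes and look up the answer for each piece in a table. However, a piece has about $\log^2n$ bits, which is too many for a table address. Rounding the coefficients changes the signs of nearly vanishing determinants. Hashing, as used by Baran, Demaine and Pătraşcu [3] for 3SUM, can recognize that a number is zero but loses its sign. The speedups for geometric problems by Barba et al. [4] and Chan [8] use additional structure, such as points on a few curves or a constant number of simple polygons.

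We instead guess the approximate *values* of all determinants of a piece. One weighted sum of squares measures the error of many such guesses at once. This sum is a polynomial, so its residue modulo a small prime depends only on the residues of the input, and those do fit into a table address. Chinese remaindering then recovers the sum exactly. A few rounds of such measurements correct all guesses.

Several ingredients have precedents. Chan and Zheng [9] combine cuttings with precomputed decision trees for small subproblems. Correcting a guess from a small class of candidates is in the spirit of Littlestone [20], and halving the number of errors by random groups is used in sparse recovery [17]. Kane, Lovett and Moran [19] determine the signs of many linear forms with few comparisons. Grigoriev [18] determines the signs of many polynomials with few tests, but his tests have large degree.

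Section 2 contains the main procedure. It uses the transformations of Section 3 and the procedures of Sections 4 and 5. The table-lookup method is developed in Sections 6 and 7.

## 2 Main Procedure

As in [6], which uses Chan's randomized technique [7], we solve a few subproblems exactly and discard the others with a decision procedure. We need only one call of the decision procedure.

Let $v_i$ be the least width of a hyperstrip that contains at least $h$ points and has $P_i$ on $L^+$. Put $v_i=\infty$ if there is no such hyperstrip. Any hyperstrip with at least $h$ points can be lowered, without losing a point, until $L^+$ meets one of them. Hence the optimal width is $\min_i v_i$.

In Section 3 we replace the values $v_i$ by short integers $\kappa_i\ge0$ that are ordered in the same way. We use two procedures:

1. SolveLMS$(i)$ computes $\kappa_i$ and, if $v_i<\infty$, a hyperstrip attaining $v_i$. It takes time $O(n^{d-1}\log^2n)$.
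2. DecideLMS$(\kappa)$ lists all $i$ with $\kappa_i\le\kappa$. It takes expected time $O(T(n))$.

The algorithm draws $\lceil\sqrt n\,\rceil$ indices independently and uniformly, and calls SolveLMS for each. Let $\kappa$ be the least value found. If $\kappa=0$, we have an optimal solution. Otherwise, we compute $I=\text{DecideLMS}(\kappa-1)$, call SolveLMS for every $i\in I$, and return the best hyperstrip seen.

Sort the indices by $\kappa_i$, breaking ties arbitrarily. If $|I|\ge t$, none of the first $t$ indices was drawn. Therefore
$$\mathbb E|I|\le\sum_{t=1}^n(1-t/n)^{\sqrt n}=O(\sqrt n).$$
All calls of SolveLMS together take expected time $O(n^{d-1/2}\log^2n)$. This gives the following theorem.

**Theorem 2.1** *Let $d\ge2$ be fixed. For any $n$ points in $\mathbb R^d$ with short coordinates and any $h$, the LMS estimator can be computed exactly on the word RAM in expected time*
$$O\!\left(\frac{n^d(\log\log n)^{7d+3}}{\log^{d-1}n}\right).$$
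*The output is always correct, and the expectation is over the random choices of the algorithm only.*

The decision procedure also yields the following corollary, which is proved in Section 5.

**Corollary 2.2** *For fixed $d\ge2$ and short input numbers, each of the following can be computed on the word RAM in expected time $O(T(n))$:*

1. *a point satisfying as many as possible of $n$ non-strict linear inequalities in $\mathbb R^d$;*
2. *the Tukey depth of a point with respect to $n$ points in $\mathbb R^{d+1}$;*
3. *the least number of errors of an affine classifier on $n$ labelled points in $\mathbb R^d$, where points on the decision boundary count as errors.*

## 3 Transformation of the Input

We use a standard bound on the size of solutions.

**Lemma 3.1** *Consider linear programs with a fixed number of variables and short coefficients. There is an integer $U=n^{O(1)}$, depending only on the number of variables and the bound on the coefficients, with the following property. Every such program that is feasible and has a finite optimum has an optimal solution whose numerators and denominators are at most $U$ in absolute value.*

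**Proof:** Clear the denominators in each constraint. The optimum is attained on a minimal face, which is the solution set of a system of tight constraints. Set the free variables of this system to zero and apply Cramer's rule. □

Describe $L^+$ by its parameters $u=(u_1,\dots,u_d)$. Its height above $P_j$ is
$$g_j(u)=u_1p_{j,1}+\dots+u_{d-1}p_{j,d-1}+u_d-p_{j,d}.$$
If $v_i$ is finite, then for some set $S$ of $h$ indices it is the value of the linear program
$$\min\{v:\ g_i(u)=0,\ \ 0\le g_j(u)\le v\text{ for }j\in S\}.$$
By Lemma 3.1, the finite values $v_i$ are at most $U$, and distinct values differ by at least $1/U^2$. Put $\kappa_i=\lceil U^2v_i\rceil$ if $v_i$ is finite, and $\kappa_i=U^3+1$ otherwise. Then $v_i<v_j$ if and only if $\kappa_i<\kappa_j$.

Given a family of closed halfspaces, the *depth* of a point is the number of halfspaces containing it. The *boundary depth* of a halfspace is the greatest depth of a point on its boundary. For an integer $0\le\kappa\le U^3$, consider the $2n$ halfspaces
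$$H_j^+:\ g_j(u)\ge0,\qquad H_j^-:\ g_j(u)\le\kappa/U^2. \tag{1}$$
The following counting argument is the one used in [6].

**Lemma 3.2** *We have $\kappa_i\le\kappa$ if and only if $H_i^+$ has boundary depth at least $n+h$.*

**Proof:** Every $u$ lies in at least one of $H_j^+$ and $H_j^-$. It lies in both exactly when $P_j$ belongs to the hyperstrip of width $\kappa/U^2$ below $L^+$. The point $u$ is on the boundary of $H_i^+$ exactly when $P_i$ is on $L^+$. Lowering $L^-$ loses no points, so the condition is equivalent to $v_i\le\kappa/U^2$. □

Next we remove degeneracies from the problem of computing boundary depths. Hyperplanes are in *general position* if any $d$ of them meet in exactly one point and no $d+1$ have a common point.

**Lemma 3.3** *Let $H_1,\dots,H_n$ be closed halfspaces in $\mathbb R^d$ with short coefficients. In time $O(n)$ one can compute closed halfspaces $H'_1,\dots,H'_n$, hyperplanes $Q_1,\dots,Q_n$ and a simplex $B$, all with short coefficients, such that:*

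1. *The boundaries of the $H'_j$, the $Q_i$ and the facet hyperplanes of $B$ are together in general position.*
2. *The boundary depth of $H_i$ equals the greatest depth of a point of $Q_i\cap B$ with respect to $H'_1,\dots,H'_n$.*

**Proof:** Write $H_j=\{\varphi_j\ge0\}$, where $\varphi_j$ is a nonconstant affine function with integer coefficients of absolute value at most $N=n^{O(1)}$. For an index $i$ and a set $S$ of indices, consider
$$\min\{\varepsilon:\ |\varphi_i(x)|\le\varepsilon,\ \ \varphi_j(x)\ge-\varepsilon\text{ for }j\in S\}. \tag{2}$$
Let $U$ now be the bound of Lemma 3.1 for these programs. The value of (2) is either at least $1/U$, or it is zero and attained in $[-U,U]^d$.

Start with the functions $2U\varphi_j+1$ for $H'_j$, the functions $2U\varphi_i$ for $Q_i$, and the functions $x_l+U+2$ for $1\le l\le d$ and $d(U+2)-\sum_lx_l$ for $B$. Number these $2n+d+1$ functions, and add
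$$\theta\,(kx_1+k^2x_2+\dots+k^dx_d+k^{d+1})$$
to the $k$-th one.

General position requires certain $d\times d$ and $(d+1)\times(d+1)$ determinants to be nonzero. Each is a polynomial in $\theta$ with short integer coefficients, and its leading coefficient is a nonzero multiple of a Vandermonde determinant. So Property 1 holds for $\theta=n^{-C}$ with a large constant $C$. For large $C$, moreover, $B$ is a simplex containing $[-U-1,U+1]^d$, and on $B$ every added term is at most $\eta=1/(N+1)$ in absolute value.

Suppose that a point of $Q_i\cap B$ lies in $H'_j$ for all $j\in S$. Then (2) has value at most $(1+\eta)/(2U)<1/U$, and hence value zero.

Conversely, suppose that (2) has value zero, attained at $x\in[-U,U]^d$. Move $x$ along a coordinate on which $\varphi_i$ depends. By the intermediate value theorem, we reach a point $x'\in Q_i\cap B$ within distance $\eta/(2U)$. For $j\in S$, the function defining $H'_j$ is at least $1-N\eta-\eta=0$ at $x'$. This proves Property 2. □

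## 4 Procedure SolveLMS

An elementary method is fast enough here.

**Lemma 4.1** *For fixed $e\ge1$ and $n$ non-strict linear inequalities in $\mathbb R^e$ with short coefficients, a point satisfying the most inequalities can be found in time $O(n^e\log n)$.*

**Proof:** Constant inequalities are counted separately. By Lemma 3.1, an optimal point lies in a cube with short coordinates. We can choose it as a vertex of the polytope formed by the cube and the satisfied inequalities. It then lies on a line that is the intersection of $e-1$ bounding hyperplanes, including those of the cube. For each of these $O(n^{e-1})$ lines, sort its intersections with the remaining hyperplanes and scan them. □

SolveLMS$(i)$ finds $\kappa_i$ by binary search. Each of the $O(\log n)$ steps tests the condition of Lemma 3.2 by applying Lemma 4.1 inside the boundary of $H_i^+$, which has dimension $d-1$.

If $v_i$ is finite, it is the only fraction with denominator at most $U$ in the interval $\big((\kappa_i-1)/U^2,\ \kappa_i/U^2\big]$, where $U$ is the bound used to define $\kappa_i$. Continued fractions find it in $O(\log n)$ steps. One more application of Lemma 4.1, with width $v_i$, gives the hyperstrip. The total time is $O(n^{d-1}\log^2n)$.

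## 5 Procedure DecideLMS

By Lemma 3.2, it suffices to compute the boundary depths of the halfspaces (1). We use the following theorem, which is proved in Sections 6 and 7.

**Theorem 5.1 (Procedure Signs)** *Fix a constant $C$. Let $f_1,\dots,f_M$ be polynomials in $s\le(\log n)/\lambda^6$ variables, with $M\le\log^Cn$, degrees at most $C$, and integer coefficients of absolute value at most $n^C$. After preprocessing in expected time $O(n)$, every $y\in\mathbb Z^s$ with $\|y\|_\infty\le n^C$ can be mapped in time $O(\lambda^3\log n)$ to a key of $O((\log n)/\lambda)$ bits. A precomputed table contains, under this key, the vector $(\operatorname{sign}f_1(y),\dots,\operatorname{sign}f_M(y))$.*

**Theorem 5.2** *For fixed $d\ge2$, the boundary depths of $n$ closed halfspaces in $\mathbb R^d$ with short coefficients can all be computed in expected time $O(T(n))$.*

**Proof:** Apply Lemma 3.3. Let $\mathcal H$ consist of the hyperplanes $Q_i$ and the boundaries of the $H'_j$.

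A set $R\subseteq\mathcal H$ cuts $B$ into convex polytopes. Their *bottom-vertex triangulation* is obtained by treating the faces in order of increasing dimension and coning each from its lexicographically smallest vertex. Let $\mathcal T(R)$ be the set of its $d$-dimensional simplices. We use two standard facts for hyperplanes in general position. See [12, 13] for the construction of arrangements, and [10, 11] and [21, Section 6.5] for the triangulation.

* The triangulation is a simplicial complex whose vertices are those of the polytopes. It has size $O(1+|R|^d)$ and can be computed, with its adjacencies, in that time. Only tests of bounded algebraic degree are needed, so all numbers remain short.
* Let $\Delta$ be a simplex that occurs for some subset of $\mathcal H$. Let $\operatorname{def}(\Delta)$ be the set of the at most $d(d+1)$ hyperplanes of $\mathcal H$ through its vertices, and $\operatorname{cross}(\Delta)$ the set of those meeting its interior. Then $\Delta\in\mathcal T(R)$ if and only if $\operatorname{def}(\Delta)\subseteq R$ and $\operatorname{cross}(\Delta)\cap R=\emptyset$.

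*Sampling.* Put $n_\Delta=|\operatorname{cross}(\Delta)|$ and
$$m=\left\lfloor\frac{\log n}{(d+1)\lambda^6}\right\rfloor-(d+1)^2 .$$
Let $\alpha$ be a power of two between $2(d+1)\lambda/m$ and twice this value. Include each hyperplane in $R$ independently with probability $\alpha$. Then
$$\mathbb E|\mathcal T(R)|=O((\alpha n)^d)=O\big(n^d\lambda^{7d}/\log^dn\big). \tag{3}$$

Call $\Delta$ *large* if $n_\Delta>m$, and *small* otherwise. We bound the large simplices by the exponential decay argument of [10]. Since $1-\alpha\le(1-\alpha/2)e^{-\alpha/2}$, the second fact gives
$$\Pr\nolimits_{\alpha}[\Delta\in\mathcal T(R)]\le2^{d(d+1)}e^{-\alpha n_\Delta/2}\,\Pr\nolimits_{\alpha/2}[\Delta\in\mathcal T(R)],$$
where the subscript is the sampling probability. The function $x^{d+1}e^{-\alpha x/2}$ is decreasing for $x\ge m$, and at $x=m$ it is at most $(me^{-\lambda})^{d+1}\le1$. Summing over all possible simplices yields
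$$\mathbb E\sum_{\Delta\in\mathcal T(R)\text{ large}}n_\Delta^{d+1}=O((\alpha n)^d). \tag{4}$$
In particular, $\mathbb E\sum_{\Delta\in\mathcal T(R)}(1+n_\Delta)=O(m(\alpha n)^d)$.

*Lists and counts.* The *list* of $\Delta$ consists of all hyperplanes of $\mathcal H$ that meet $\Delta$. It equals $\operatorname{def}(\Delta)\cup\operatorname{cross}(\Delta)$.

A hyperplane outside $R$ contains no vertex of the triangulation. If it meets $B$, we find a simplex that it crosses by scanning the edges of $B$ in time $O(1+|R|)$. All simplices that it crosses are connected through common facets, so a graph search finds them.

Let $\beta(\Delta)$ count the halfspaces $H'_j$ that contain $\Delta$ and whose boundary misses $\Delta$. We compute one such count directly. If $\Delta$ and $\Delta'$ share a facet, a halfspace whose boundary is on neither list contributes equally to both counts. Thus $\beta(\Delta')$ follows from $\beta(\Delta)$ by scanning the two lists. Each simplex has at most $d+1$ neighbours. Hence all lists and counts take expected time $O(\alpha n^2+m(\alpha n)^d)=O(T(n))$.

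*Local problems.* For each $Q_i$ on the list of $\Delta$, we need the greatest number of listed halfspaces that contain a common point of $Q_i\cap\Delta$. Adding $\beta(\Delta)$ and maximizing over $\Delta$ gives the boundary depth of $H_i$.

Form a matrix with $d+1$ columns and short integer entries. Its rows are the coefficient vectors of the affine functions defining the listed halfspaces, the listed $Q_i$ and the facets of $\Delta$, with the constant term last. Record which of these three types each row has.

Each required maximum is attained at a point where $d$ rows with linearly independent linear parts vanish. By Cramer's rule, the value of any other row at this point is, up to a known sign, a $(d+1)\times(d+1)$ minor divided by a $d\times d$ minor. The local answers therefore depend only on the row types and on the signs of these minors. Trying all choices of $d$ rows finds them in time $O((1+n_\Delta)^{d+1})$. We do this for the large simplices, at the cost given by (4).

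For a small simplex, pad the matrix to $m+(d+1)^2$ rows with zero rows of a fourth type. It then has at most $(\log n)/\lambda^6$ entries. Apply Theorem 5.1 with the entries as variables and the $O(m^{d+1})$ minors as polynomials. These polynomials are the same for all simplices, so the preprocessing is done once.

The key and the row types together have $O((\log n)/\lambda)$ bits. We can thus tabulate the local answers for all their values in time $n^{o(1)}$. A small simplex then costs $O(\lambda^3\log n)$ for its key and $O(m)$ for reading its answers. Multiplying by (3) gives $O(T(n))$. □

**Proof of Corollary 2.2:** Count constant inequalities separately. The greatest depth of a point equals the greatest boundary depth. Once the best boundary is known, Lemma 4.1 finds an optimal point on it. This proves Part 1.

Parts 2 and 3 both ask for
$$n-\max_{u\in\mathbb R^{d+1}}\big|\{j:\langle u,z_j\rangle>0\}\big| .$$
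For the Tukey depth of $q$, take $z_j=P_j-q$. For classification, take $z_j=\pm(P_j,1)$ according to the label. If a nonempty subset of these strict inequalities is feasible, then so are the corresponding inequalities $\langle u,z_j\rangle\ge1$. By Lemma 3.1 and scaling up, they have a solution with $\|u\|_\infty=U$. So we apply Part 1 to the $2(d+1)$ systems obtained by fixing one coordinate of $u$ to $\pm U$. □

## 6 Finding Many Signs with Few Tests

A *test* asks for the sign of an integer polynomial at an unknown point $y$. Tests are made in *rounds*, and the tests of a round may depend on the answers from earlier rounds. In the next lemma, the number of tests depends only polylogarithmically on the bit length $b$.

**Lemma 6.1** *Let $D$ be fixed, and let $f_1,\dots,f_M$ be integer polynomials of degree at most $D$ in $s$ variables. Let $M,b\ge2$ be integers and put $\Lambda=\log(Mb)$. Suppose that $y\in\mathbb Z^s$ satisfies $|f_i(y)|\le2^b$ for all $i$. Then the signs of all $f_i(y)$ can be determined in $O(\Lambda^3)$ rounds of $O(s\Lambda^2)$ tests each. Every test polynomial has degree at most $2D$ and absolute value at most $2^{O(b+\Lambda^2)}$ at $y$.*

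We use the following result from real algebraic geometry [5, Chapters 7 and 13]. Given $S\ge2$ integer polynomials of bounded degree in $s$ variables, at most $S^{O(s)}$ sign vectors occur on $\mathbb R^s$. They can be listed in time $S^{O(s)}$ times a polynomial in the bit length of the coefficients.

**Proof:** By repeating polynomials, we may assume that $M=2^\ell$.

*Relative distance.* Let $\psi:\mathbb R\to\mathbb R$ be the odd function with $\psi(2^e)=e+1$ for $e=0,1,2,\dots$ that is linear on $[-1,1]$ and between consecutive powers of two. Put $\rho(u,v)=|\psi(u)-\psi(v)|$. This is a metric. Let $\sigma(v)$ be the largest power of two not exceeding $\max(1,|v|)$. Away from its breakpoints, $\psi$ has slope $1/\sigma$.

If $\rho(u,v)\le1$, then $\sigma$ stays within a factor 2 of $\sigma(v)$ between $u$ and $v$. Hence
$$\frac{|u-v|}{\sigma(v)}\le2\rho(u,v)\quad\text{if }\rho(u,v)\le1, \tag{5}$$
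$$\min(\rho(u,v),1)\le\frac{2|u-v|}{\sigma(v)}\quad\text{for all }u,v. \tag{6}$$
For (6) with $\rho(u,v)>1$, first move $u$ towards $v$ until $\rho(u,v)=1$.

*Profiles.* Put $K=32M$ and $\tau_t=K^{t-\ell-1}/4$ for $0\le t\le\ell+1$. Define the grid
$$\Gamma=\{v:\ |v|\le2^b,\ \psi(v)\in\tau_0\mathbb Z\}.$$
It contains $\pm2^b$, its elements are multiples of $\tau_0$, and $\log|\Gamma|=O(\Lambda^2)$.

Let $x\in\mathbb R^s$ satisfy $|f_i(x)|\le2^b$ for all $i$. The *profile* of $x$ is the vector obtained by rounding each $f_i(x)$ down to $\Gamma$. It is determined by the signs of the $M|\Gamma|$ integer polynomials $(f_i-\gamma)/\tau_0$ with $\gamma\in\Gamma$. The set $\mathcal C$ of all profiles therefore satisfies
$$\log|\mathcal C|=O(s\Lambda^2).$$
Let $c^*$ be the profile of $y$. Then $\rho(f_i(y),c_i^*)\le\tau_0$ for all $i$.

The strategy has phases $t=0,\dots,\ell$. At the start of phase $t$, it holds a guess $c\in\mathcal C$ such that
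$$W=\{i:\rho(c^*_i,c_i)>\tau_t\}\quad\text{has size at most}\quad E=M/2^t. \tag{7}$$
For $t=0$, any profile will do. The phase must find $c'\in\mathcal C$ such that
$$X=\{i:\rho(c^*_i,c'_i)>\tau_{t+1}\}$$
has size at most $E/2$.

*Groups.* For each phase, we fix in advance $O(s\Lambda^2)$ subsets of $\{1,\dots,M\}$, called *groups*, with the following property.

$(*)$ For every triple $(c,c^*,c')\in\mathcal C^3$ with $|W|\le E$ and $|X|>E/2$, there are a group $G$ and an index $i\in G\cap X$ such that $G\cap W\subseteq\{i\}$.

To see that such groups exist, fix a triple and choose $X'\subseteq X$ with $|X'|=\lceil E/2\rceil$. Then $|W\cup X'|\le2E$. Put each index into $G$ independently with probability $1/(2E)$. The probability that $G\cap(W\cup X')$ consists of exactly one element, and that this element is in $X'$, is at least
$$\frac E2\cdot\frac1{2E}\left(1-\frac1{2E}\right)^{2E-1}\ge\frac1{4e}.$$
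By the union bound, $\lceil4e\ln(2|\mathcal C|^3)\rceil$ independent groups satisfy $(*)$ with probability at least $1/2$. Empty groups are discarded.

*The tests of a phase.* Put $z_i=(f_i(y)-c_i)/\sigma(c_i)$. We treat all groups in parallel.

Split a group $G$ into two halves, compare their sums $\sum z_i^2$, and continue with a half whose sum is at least that of the other. After at most $\ell$ rounds, one index $j=j(G)$ remains, and
$$z_j^2\ge\frac1M\sum_{i\in G}z_i^2. \tag{8}$$
After multiplication by $(2^b/\tau_0)^2$, each comparison is a test of degree at most $2D$. Next, find $c_j^*$ by binary search in $\Gamma$, using the tests $(f_j-\gamma)/\tau_0$. This takes $O(\Lambda^2)$ rounds. All tested values are at most $2^{O(b+\Lambda^2)}$ in absolute value.

Call $G$ *quiet* if $j(G)\notin W$. Since we know $c^*_{j(G)}$, we know which groups are quiet.

Let $G$ be quiet. Then $\rho(f_j(y),c_j)\le2\tau_t\le1$, so $|z_j|\le4\tau_t$ by (5). By (8), $|z_i|\le4\sqrt M\tau_t$ for every $i\in G$. Since $8\sqrt M\tau_t<1$, inequality (6) gives $\rho(f_i(y),c_i)\le8\sqrt M\tau_t$. Consequently,
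$$\rho(c_i^*,c_i)\le9\sqrt M\,\tau_t\le\tau_{t+1}/2\qquad\text{for every $i$ in a quiet group.} \tag{9}$$

*The next guess.* Let $c'$ be the first profile in $\mathcal C$ such that

1. $c'_{j(G)}=c^*_{j(G)}$ for every group $G$, and
2. $\rho(c'_i,c_i)\le\tau_{t+1}/2$ for every $i$ in a quiet group.

These conditions use only known data. Such a profile exists, because $c^*$ satisfies them by (9).

Suppose that $|X|>E/2$, and take $G$ and $i$ from $(*)$. If $j(G)=i$, then $c'_i=c_i^*$, which contradicts $i\in X$. Otherwise $j(G)\notin W$, so $G$ is quiet. Then (9) and Condition 2 give $\rho(c_i^*,c'_i)\le\tau_{t+1}$, which again contradicts $i\in X$. Thus (7) holds for the next phase.

*The result.* After phase $\ell$, we have $|X|\le1/2$, so $X$ is empty. The final guess $c$ satisfies $\rho(f_i(y),c_i)\le1/4+\tau_0<1/2$ for all $i$. As $f_i(y)$ is an integer, it is positive if $c_i>1/2$, negative if $c_i<-1/2$, and zero otherwise. There are $\ell+1$ phases of $O(\Lambda^2)$ rounds each. □

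## 7 Procedure Signs

A test polynomial of Lemma 6.1 may involve all $M$ polynomials, so evaluating it directly would save nothing. We now carry out a whole round in time $O(\log n)$.

**Proof of Theorem 5.1:** Apply Lemma 6.1 with $b=O(\log n)$, so that $\Lambda=O(\lambda)$. There are $O(\lambda^3)$ rounds of $O(s\lambda^2)$ tests. The *history*, that is, the sequence of answers received so far, has $O(s\lambda^5)=O((\log n)/\lambda)$ bits. The final history is the key.

*Constructing the strategy.* The profiles can be listed in time $2^{O(s\lambda^2)}=n^{o(1)}$. For each phase, we draw random groups and check $(*)$ on all triples, repeating until the check succeeds. For each of the $n^{o(1)}$ histories, we then compute the tests of the next round or the final sign vector. Histories for which no next guess exists cannot occur and are ignored. This takes expected time $n^{o(1)}$.

*Packing.* All tested values are at most $n^{O(1)}$ in absolute value. Take the first primes until their product $\Pi$ exceeds twice this bound. By Chebyshev's estimates, there are $O((\log n)/\lambda)$ of them, each of size $O(\log n)$.

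Let $q=O((\log n)/\lambda)$ be a power of two that is at least $s$, the number of primes, and the number of tests in a round. A *row* consists of $q$ fields of $O(\lambda)$ bits and occupies $O(1)$ words.

A matrix of $q$ rows can be transposed in time $O(q\log q)=O(\log n)$ by the following standard method. For each $0\le j<\log q$, exchange the entries $(i,k+2^j)$ and $(i+2^j,k)$ for all $i$ and $k$ whose $j$-th bit is zero. This takes $O(1)$ shifts and mask operations per pair of rows, and it swaps the $j$-th bits of the row and column indices.

*Residues of the input.* Split each $|y_i|$ into $O(1)$ blocks of at most $\frac12\log n$ bits. A table indexed by the sign of $y_i$ and by the position and content of a block gives the row of residues of that block's contribution, one field for each prime. Add these $O(1)$ rows, with fields wide enough to avoid overflow. In the resulting row, the field of the prime $p$ is congruent to $y_i$ modulo $p$.

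One transposition now gives, for every prime $p$, a string $Y_p$ of $O(s\lambda)$ bits that determines $y\bmod p$. This step is done once per input $y$ and takes time $O(\log n)$.

*One round.* The history determines the test polynomials of the round. They have integer coefficients, so their values modulo $p$ are determined by the triple (history, $p$, $Y_p$). This triple has $O((\log n)/\lambda)$ bits. A table of size $n^{o(1)}$ therefore gives the residues of all these values modulo $p$, packed in one row.

We make one lookup for each prime and transpose. For every test, we now have a row containing the residues $r_p$ of its value. The value is congruent to $\sum_pr_pe_p$ modulo $\Pi$, where the $e_p$ are the fixed coefficients of the Chinese remainder theorem. Split the row, at field boundaries, into $O(1)$ blocks of at most $\frac12\log n$ bits. Look up the partial sum of each block, add these sums, and reduce into $(-\Pi/2,\Pi/2]$. This gives the exact value, and hence its sign, in constant time per test.

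A round thus takes time $O(\log n)$, and all rounds take time $O(\lambda^3\log n)$. All tables can be built in time $n^{1/2+o(1)}$. □

## 8 Conclusions

For fixed $d\ge2$ and rational coordinates with $O(\log n)$ bits, the LMS estimator can be computed exactly on the word RAM in expected time $n^d(\log\log n)^{O(1)}/\log^{d-1}n$. Hence no lower bound of $\Omega(n^d)$ holds in this model, either for LMS or for the problems of Corollary 2.2. Theorem 5.1 applies to any family of polynomials within its size and degree bounds, so it is not tied to hyperplanes.

The improvement is asymptotic, and we do not claim that the algorithm is practical. It stores the whole triangulation and therefore does not keep the linear space bound of [6]. We leave open whether LMS can be computed in time $o(n^d)$ for arbitrary real coordinates.

## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

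[2] V. L. Arlazarov, E. A. Dinic, M. A. Kronrod, and I. A. Faradžev. On economical construction of the transitive closure of a directed graph. *Doklady Akademii Nauk SSSR*, 194:487–488, 1970.

[3] I. Baran, E. D. Demaine, and M. Pătraşcu. Subquadratic algorithms for 3SUM. *Algorithmica*, 50:584–596, 2008.

[4] L. Barba, J. Cardinal, J. Iacono, S. Langerman, A. Ooms, and N. Solomon. Subquadratic algorithms for algebraic 3SUM. *Discrete & Computational Geometry*, 61:698–734, 2019.

[5] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry (Second Edition)*. Springer, 2006.

[6] T. Bernholt. Computing the least median of squares estimator in time $O(n^d)$. In *Computational Science and Its Applications (ICCSA)*, pages 697–706, 2005.

[7] T. M. Chan. Geometric applications of a randomized optimization technique. *Discrete & Computational Geometry*, 22:547–567, 1999.

[8] T. M. Chan. More logarithmic-factor speedups for 3SUM, (median,+)-convolution, and some geometric 3SUM-hard problems. *ACM Transactions on Algorithms*, 16(1), 2020.

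[9] T. M. Chan and D. W. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. In *Symposium on Discrete Algorithms*, 2022.

[10] B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 10:229–249, 1990.

[11] K. L. Clarkson. A randomized algorithm for closest-point queries. *SIAM Journal on Computing*, 17:830–847, 1988.

[12] H. Edelsbrunner, J. O'Rourke, and R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing*, 15:341–363, 1986.

[13] H. Edelsbrunner, R. Seidel, and M. Sharir. On the zone theorem for hyperplane arrangements. *SIAM Journal on Computing*, 22:418–429, 1993.

[14] H. Edelsbrunner and D. L. Souvaine. Computing least median of squares regression lines and guided topological sweep. *Journal of the American Statistical Association*, 85:115–119, 1990.

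[15] J. Erickson, S. Har-Peled, and D. M. Mount. On the least median square problem. *Discrete & Computational Geometry*, 36:593–607, 2006.

[16] N. Fischer. Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162, 2026.

[17] A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss. Approximate sparse recovery: Optimizing time and measurements. *SIAM Journal on Computing*, 41:436–453, 2012.

[18] D. Grigoriev. Topological complexity of the range searching. *Journal of Complexity*, 16:50–53, 2000.

[19] D. M. Kane, S. Lovett, and S. Moran. Near-optimal linear decision trees for $k$-SUM and related problems. *Journal of the ACM*, 66(3), 2019.

[20] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[21] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[22] A. Munteanu, S. Omlor, and J. M. Phillips. Hardness of high-dimensional linear classification. arXiv:2603.19061, 2026.

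[23] P. J. Rousseeuw. Least median of squares regression. *Journal of the American Statistical Association*, 79:871–880, 1984.

[24] A. J. Stromberg. Computing the exact least median of squares estimate and stability diagnostics in multiple linear regression. *SIAM Journal on Scientific Computing*, 14(6):1289–1299, 1993.
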